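\documentclass[11pt]{amsart}

\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\QED}{\hfill $\Box$}
\newcommand{\e}{\varepsilon}

\title[Bonnet--Myers theorems in odd rank]{The limits of Bonnet--Myers theorems for dynamic pairs of odd rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove two theorems of Bonnet--Myers type for regular dynamic pairs of odd rank $m$ whose curvature operator $K$ need not be symmetric. Fix an invariant positive definite metric. If the directional curvature is at least $1$ and, for unit vectors $v$, the component of $Kv$ orthogonal to $v$ has length at most $\e_*=0.8790\ldots$, then a conjugate point occurs within an explicit time. The same is true if $\tr K\ge m$ and the trace-free part of $K$ has norm at most $3/5$. Among estimates valid in all odd ranks, both constants and both time bounds are optimal. Beyond either constant we construct, in every sufficiently large odd rank, a periodic system of second order ODEs for which no two points of any trajectory are conjugate.
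\end{abstract}

\maketitle

\section{Introduction}
A \emph{dynamic pair} $(X,\VV)$ consists of a vector field and a rank $m$ distribution on a manifold. Such pairs give a common language for sprays, second order ODEs and control-affine systems \cite{JK1}. Jakubczyk and Kry\'nski \cite{JK2} defined conjugate points of a regular pair and related them to its curvature operator $K$, which in general is not symmetric. They obtained two existence results. One assumes a positive lower bound on $\tr K$ and symmetry of $K$ in an invariant metric. The other, which strengthens a theorem of Hajd\'u and Mestdag \cite{HM}, assumes a parallel eigenline with eigenvalue bounded below by a positive constant. They also showed that, in rank two, an arbitrarily small non-symmetric perturbation of $K=I$ removes conjugate points \cite[Example 5.4]{JK2}.

We ask how far the existence results can be extended when there is neither symmetry nor a parallel eigenline. Direct sums of the rank two example show that in even rank closeness to a positive scalar operator gives nothing. In odd rank it does, and we find the exact limit among estimates independent of the rank. Suppose that for every unit vector $v$ the component of $Kv$ along $v$ is at least $1$ and the orthogonal component has length at most $\e$. If
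\[
\e\le\e_*=0.8790\ldots,
\]
then a conjugate point occurs by an explicit time $T_-(\e)$, where $T_-(0)=\pi$ and $T_-(\e_*)=4.006\ldots$. No upper bound on the curvature is needed. For $\e>\e_*$ the conclusion fails completely in large odd ranks: there are periodic systems without any conjugate points, wherever the initial point is placed. Thus the optimal time jumps at $\e_*$ from a finite value to infinity. We prove a companion result, with the constant $3/5$, for a lower bound on $\tr K$.

For non-selfadjoint systems, Sturm theory is available under sign conditions on the matrix entries \cite{AL}; see also the oscillation criteria of \cite{AT}. Index theories relating conjugate points to eigenvalues were developed in \cite{BCCJM,PWY}. To our knowledge, the bounds above and the examples showing their optimality are new. The equation which defines $T_-(\e)$ is known in another context, as the quantization condition of Znojil's $\mathcal{PT}$-symmetric square well \cite{Z}. Here that well turns out to be the extremal case of a comparison argument. The existence part of the companion result is a short combination of known tools, namely the eigenvalue ratio estimate of \cite{CLS} and a non-resonance argument in the manner of Dolph \cite{D}.

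Section \ref{s-pairs} collects the facts needed from \cite{JK2}. The main Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are stated in Section \ref{ss-results}. A model equation is studied in Section \ref{ss-model}, and the two existence theorems are proved in Section \ref{ss-proofs}. Section \ref{s-without} contains a general construction of odd rank systems without conjugate points, which gives the optimality. Explicit examples, including one of rank three, are in Section \ref{s-examples}.

\section{Dynamic pairs, Jacobi equation and curvature}\label{s-pairs}

\subsection{Jacobi equation}
A pair $(X,\VV)$ on a manifold $M$ is \emph{regular} if $X$ has no zeros and the distribution $\DD=\VV+[X,\VV]$ has rank $2m$ and satisfies $[X,\DD]\subset\DD$. We call $m$ the rank of the pair. Along a non-closed trajectory $c$ of $X$ there are \emph{normal frames} $V_1,\dots,V_m$ of $\VV$, characterized by
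\[
[X,[X,V_i]]+\sum_jK^j_iV_j=0.
\]
The matrix $K(t)=(K^j_i(c(t)))$ represents the \emph{curvature operator}. By an \emph{invariant metric} $g$ we always mean a positive definite metric on $\VV$ along $c$ for which some normal frame is orthonormal. We work in such a frame and write $\la\cdot,\cdot\ra$ for $g$. Norms of matrices are operator norms.

Points $c(s)$ and $c(t)$, $s<t$, are \emph{conjugate} if $\exp((t-s)X)_*\VV(c(s))$ meets $\VV(c(t))$ nontrivially. By \cite[Proposition 3.12]{JK2}, this happens if and only if the \emph{Jacobi equation}
\begin{equation}\label{JE}
\ddot y+K(t)y=0,\qquad y\in\R^m,
\end{equation}
has a nonzero solution vanishing at $s$ and $t$. We then call $(s,t)$ a \emph{conjugate pair}, and if $s=0$ we call $t$ a \emph{conjugate time}. Let $P$ be the matrix solution of \eqref{JE} with $P(0)=0$, $\dot P(0)=I$. The conjugate times are the positive zeros of $\det P$.

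Every smooth matrix function $K$ on $\R$ comes from a regular pair. Indeed, on $\R\times\R^m\times\R^m$ let $X$ be the total derivative of the system $\ddot x=-K(t)x$ and let $\VV$ be spanned by the fields $\partial_{\dot x^j}$. These fields form a normal frame, and the curvature matrix is $K(t)$ along every trajectory \cite[Section 2.3]{JK2}.

\subsection{Transverse curvature and torsion}
\begin{definition}
For $v\ne0$ the \emph{directional curvature} and the \emph{transverse curvature} are
\[
k(v)=\frac{\la Kv,v\ra}{|v|^2},\qquad k^\perp(v)=\frac{|Kv-k(v)v|}{|v|}.
\]
The trace-free part $W=K-\frac1m(\tr K)I$ is called the \emph{torsion}.
\end{definition}

The function $k$ is that of \cite[Definition 2.17]{JK2}. The function $k^\perp$ vanishes identically exactly when $K$ is scalar, and $k^\perp(v)\le|K-\lambda I|$ for every $\lambda\in\R$. Inequalities for $k$ and $k^\perp$ are meant to hold for all $v\neq0$ and all times. Replacing $K(t)$ by $a^2K(at)$, $a>0$, multiplies all curvatures by $a^2$ and divides conjugate times by $a$.

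\section{Conjugate points in odd rank}\label{s-conjugate}

\subsection{Main results}\label{ss-results}
We first define the constants. For $\e\ge0$ define $\sigma\in[0,1)$ and a function $F_\sigma$ by
\[
\e=\frac{2\sigma}{1-\sigma^2},\qquad F_\sigma(x)=\sin x+\sigma\sinh(\sigma x).
\]
The function $F_\sigma$ is positive on $(0,\pi)$. On $[\pi,2\pi]$ it is strictly convex, nonnegative at the endpoints and strictly increasing in $\sigma$. Its minimum on this interval is $-1$ for $\sigma=0$ and positive for $\sigma=1$, so it vanishes for a unique $\sigma_*\in(0,1)$. For $\sigma<\sigma_*$ there are exactly two zeros $x_-<x_+$ in $[\pi,2\pi]$, both simple. They depend continuously on $\sigma$ and merge at $\sigma_*$. Let $\e_*$ correspond to $\sigma_*$ and put
\[
T_\pm(\e)=\sqrt{1-\sigma^2}\;x_\pm,\qquad 0\le\e\le\e_*.
\]
These functions are continuous and
\begin{equation}\label{Tpm}
T_-(0)=\pi,\qquad T_+(0)=2\pi,\qquad T_-(\e_*)=T_+(\e_*).
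\end{equation}
For $x\in[\pi,2\pi]$ the equations $F_\sigma(x)=F'_\sigma(x)=0$ are equivalent to $\cos x=-\sigma$ and $\sigma\cosh(\sigma x)=1$. Hence $\sigma_*$ is the only root in $(0,1)$ of
\[
\sigma\cosh\big(\sigma(\pi+\arccos\sigma)\big)=1.
\]
Numerically $\sigma_*=0.3770\ldots$, $\e_*=0.8790\ldots$ and $T_-(\e_*)=4.006\ldots$. The proofs do not use these values.

In the next two theorems $(X,\VV)$ is a regular dynamic pair of rank $m$, $c\colon[0,T]\to M$ is a non-closed trajectory of $X$ with an invariant metric, and $\kappa>0$.

\begin{theorem}\label{thm1}
Let $m$ be odd and $0\le\e\le\e_*$. If
\[
k\ge\kappa\quad\text{and}\quad k^\perp\le\e\kappa\qquad\text{along }c,
\]
then there is a conjugate time in $(0,T^*]$, $T^*=T_-(\e)/\sqrt\kappa$, provided that $T^*\le T$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $m$ be odd and $0\le w\le3/5$. If
\[
\tr K\ge m\kappa\quad\text{and}\quad|W|\le w\kappa\qquad\text{along }c,
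\]
then there is a conjugate time in $(0,T^*]$, $T^*=\pi/\sqrt{(1-w)\kappa}$, provided that $T^*\le T$.
\end{theorem}

The following theorem shows that neither the constants $\e_*$ and $3/5$ nor the two times $T^*$ can be improved for all odd ranks at once. This remains so if one only asks for a conjugate pair somewhere on a complete trajectory.

\begin{theorem}\label{thm3}
Fix $\eta>0$.

(i) Let either $\e>\e_*$ and $T=\infty$, or $0\le\e\le\e_*$ and $T<T_-(\e)$. For every sufficiently large odd $m$ there is a smooth periodic $m\times m$ matrix $K(t)$ with
\[
1\le k\le1+\eta,\qquad k^\perp\le\e,
\]
such that the dynamic pair of $\ddot x=-K(t)x$ has no conjugate pair $(s,t)$ with $t-s\le T$.

(ii) Let either $w>3/5$ and $T=\infty$, or $0\le w\le3/5$ and $T<\pi/\sqrt{1-w}$. Then the same holds with the conditions on $K$ replaced by
\[
\tr K=m,\qquad|W|\le w,\qquad|K-K^\top|\le\eta.
\]
\end{theorem}

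\begin{remark}
For symmetric $K$ the bound $\tr K\ge m$ gives a conjugate time in $(0,\pi]$, by \cite[Theorem 3.6]{JK2}. Statement (ii), with $3/5<w<1$, shows that no bound on $|K-K^\top|$ which is positive and independent of the rank can replace symmetry there, even when the rank is odd and $1-w\le k\le1+w$.
\end{remark}

\subsection{Model equation}\label{ss-model}
Let $\e>0$ and $\omega=(1-i\sigma)/\sqrt{1-\sigma^2}$, so that $\omega^2=1-i\e$. The function $S(t)=\sin(\omega t)/\omega$ solves
\[
\ddot S+(1-i\e)S=0,
\]
which is a Jacobi equation on $\mathbb C=\R^2$ with $k=1$ and $k^\perp=\e$. It has no positive zeros. Write $\dot S/S=p_0+iq_0$. Then $p_0+iq_0=1/t+O(t)$ as $t\to0$, and
\begin{equation}\label{ric0}
\dot p_0=q_0^2-p_0^2-1,\qquad\dot q_0=\e-2p_0q_0.
\end{equation}
With $x=2t/\sqrt{1-\sigma^2}$ we have $2|\omega S|^2=\cosh(\sigma x)-\cos x$. Hence $p_0(t)$ is the product of $F_\sigma(x)$ and a smooth positive function. In particular
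\begin{equation}\label{p0zero}
p_0\big(T_\pm(\e)/2\big)=0\qquad\text{for }0<\e\le\e_*.
\end{equation}

\begin{lemma}\label{lem-model}
Let $0<\e<\e_*$ and $\ell=T_-(\e)/2$. Then $\dot p_0<0$, $q_0>0$ and $0<\dot q_0\le\e$ on $(0,\ell]$. Moreover, $p_0$ maps $(0,\ell]$ onto $[0,\infty)$ and $\bar q:=q_0(\ell)<1$.
\end{lemma}

\paragraph{\bf Proof.}
The point $\ell$ is the first zero of $p_0$, and it is simple. By \eqref{ric0}, the derivative of $|S|^2q_0$ is $\e|S|^2$, so $q_0>0$. Thus $\theta(t)=\arg S(t)=\int_0^tq_0$ is increasing. The derivative of $\dot S/S=\omega\cot(\omega t)$ is $-1/S^2$, which gives
\[
\dot p_0=-|S|^{-2}\cos2\theta,\qquad\dot q_0=|S|^{-2}\sin2\theta.
\]
The number $\theta(\ell)$ depends continuously on $\e\in(0,\e_*)$ and tends to $0$ as $\e\to0$. It never equals $\pi/4$, because $\dot p_0(\ell)\ne0$. Therefore $0<\theta<\pi/4$ on $(0,\ell]$, and so $\dot p_0<0<\dot q_0$. Finally, \eqref{ric0} gives $\dot q_0\le\e$ and $\bar q^2-1=\dot p_0(\ell)<0$.
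\QED\medskip

Now let $K$ be continuous, with $k\ge1$ and $k^\perp\le\e$. For a solution $y$ of \eqref{JE} define, away from its zeros,
\[
p=\frac{\la y,\dot y\ra}{|y|^2},\qquad q=\frac{|y\wedge\dot y|}{|y|^2}.
\]
Since $p^2+q^2=|\dot y|^2/|y|^2$, we have $\dot p=q^2-p^2-k(y)$. The derivative of $y\wedge\dot y$ is $-y\wedge Ky$, which has length $k^\perp(y)|y|^2$. Hence $q$ is locally Lipschitz and
\begin{equation}\label{ric}
\dot p\le q^2-p^2-1,\qquad|\dot q+2pq|\le\e\quad\text{almost everywhere}.
\end{equation}
If $y(0)=0$ and $\dot y(0)=v$ is a unit vector, then $y=tv+O(t^3)$ and $\dot y=v+O(t^2)$. So $p\to+\infty$ and $q=O(t)$ as $t\to0^+$, uniformly in $v$.

\begin{lemma}\label{lem-comp}
Let $0<\e<\e_*$, $k\ge1$ and $k^\perp\le\e$. Let $y$ be a solution of \eqref{JE} with $y(0)=0$ and no zeros in $(0,b]$. If $q<1$ on $(0,b]$ and $q(b)=0$, then $q\le\bar q$ on $(0,b]$ and $b\le2\ell$.
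\end{lemma}

\paragraph{\bf Proof.}
By \eqref{ric} the function $p$ is strictly decreasing. Let $a$ be its zero in $(0,b]$, or $a=b$ if there is none. For $t\in(0,a]$ define $s=s(t)\in(0,\ell]$ by $p_0(s)=p(t)$, and put
\[
d=q-q_0(s),\qquad\Delta=-\dot p_0(s)=1+p^2-q_0(s)^2\ge1-\bar q^2.
\]
The first inequality in \eqref{ric} gives
\begin{equation}\label{sdot}
\dot s=-\frac{\dot p}{\Delta}\ge1-\frac{q+q_0(s)}{\Delta}\,d.
\end{equation}
Since $\dot q_0(s)=\e-2pq_0(s)$ is positive, the second inequality and \eqref{sdot} give
\[
\dot d\le\e-2pq-\dot q_0(s)\dot s\le-2pd+\dot q_0(s)\frac{q+q_0(s)}{\Delta}\,d.
\]
Thus $\dot d\le2\e(1-\bar q^2)^{-1}d$ almost everywhere on the set where $d>0$. Also $\max\{d,0\}\le q\to0$ as $t\to0$. Gronwall's inequality yields $d\le0$. Hence $q\le\bar q$ on $(0,a]$, and \eqref{sdot} gives $\dot s\ge1$, so $a\le\ell$.

If $a<b$, consider the functions $-p(b-t)$ and $q(b-t)$ on $(0,b-a]$. They satisfy \eqref{ric}, the first is nonnegative, and the second tends to $0$ as $t\to0$. The same argument shows that $q\le\bar q$ on $[a,b]$ and $b-a\le\ell$.
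\QED

\subsection{Proofs}\label{ss-proofs}
We rescale time so that $\kappa=1$ and extend $K$ beyond $T$ by the constant value $K(T)$. If $\e=0$ or $w=0$, then $K$ is scalar and Sturm's comparison theorem applies, so we exclude these cases. The function $\det(P(t)/t)$ is continuous in $(t,K)$ and equals $1$ at $t=0$. Therefore, if $K_n\to K$ locally uniformly, any bounded sequence of conjugate times of $K_n$ accumulates at a conjugate time of $K$.
\medskip

\paragraph{\bf Proof of Theorem \ref{thm1}.}
Let first $\e<\e_*$ and suppose that there is no conjugate time in $(0,2\ell]$. Then $P$ is invertible on $(0,b_1]$ for some $b_1>2\ell$. For a unit vector $v$ let $q_v$ be the function $q$ of the solution $Pv$, with $q_v(0)=0$. The function
\[
\mu(v,t)=\max_{[0,t]}q_v
\]
is continuous on $S^{m-1}\times[0,b_1]$ and nondecreasing in $t$. Choose a continuous, strictly decreasing function $\psi$ on $[0,b_1]$ with
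\[
\psi(0)=1,\qquad\psi(2\ell)>\bar q,\qquad\psi(b_1)=0.
\]
This is possible because $\bar q<1$. For each $v$ the equation $\mu(v,t)=\psi(t)$ has exactly one solution $b(v)\in(0,b_1]$. The function $b$ has a compact graph, so it is continuous.

The sphere $S^{m-1}$ has even dimension. By the hairy ball theorem, the tangential component of the continuous field
\[
v\longmapsto P(b(v))^{-1}\dot P(b(v))\,v
\]
vanishes at some $v$. For this $v$ the vectors $Pv$ and $\dot Pv$ are collinear at the time $b=b(v)$, that is, $q_v(b)=0$. Also $q_v\le\psi(b)<1$ on $(0,b]$. Lemma \ref{lem-comp} now gives
\[
\psi(b)=\mu(v,b)\le\bar q<\psi(2\ell)\le\psi(b),
\]
a contradiction.

If $\e=\e_*$, apply the result to $I+s(K-I)$, $0<s<1$, which has $k\ge1$ and $k^\perp\le s\e_*$. Then let $s\to1$ and use the continuity of $T_-$.
\QED\medskip

\paragraph{\bf Proof of Theorem \ref{thm2}.}
Write $K=(1+V)I+W$ with $V\ge0$. We may assume that $|W|<w$, since the general case follows by replacing $W$ with $sW$ and letting $s\to1$.

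We use the modified Pr\"ufer substitution of \cite{AB}, as in \cite{CLS}. For $\alpha>0$ let $y_\alpha$ solve $\ddot y+(\alpha^2+V)y=0$ with $y(0)=0$, $\dot y(0)=1$. Writing $\alpha y_\alpha=r\sin\theta_\alpha$ and $\dot y_\alpha=r\cos\theta_\alpha$, we get
\[
\dot\theta_\alpha=\alpha+\frac V\alpha\sin^2\theta_\alpha,\qquad\theta_\alpha(0)=0.
\]
Take $\alpha=\sqrt{1-w}$ and define $b\le\pi/\alpha$ by $\theta_\alpha(b)=\pi$. The function $\varphi=\theta_{2\alpha}/2$ satisfies
\[
\dot\varphi=\alpha+\frac V{4\alpha}\sin^22\varphi\le\alpha+\frac V\alpha\sin^2\varphi,
\]
so $\theta_{2\alpha}(b)\le2\pi$. By the oscillation theorem, the first Dirichlet eigenvalue of $-d^2/dt^2-V$ on $[0,b]$ is $1-w$, and the second is at least $4(1-w)\ge1+w$.

It follows that $L_0=-d^2/dt^2-V-1$, with Dirichlet conditions, has an inverse of norm at most $1/w$ in $L^2$. It also follows that $y_1$ has exactly one zero in $(0,b)$ and $y_1(b)<0$. For $0\le s\le1$ the operator $L_0-sW$ on vector functions is therefore injective. So the matrix solution $P_s$ corresponding to $(1+V)I+sW$ has $\det P_s(b)\ne0$. As $m$ is odd, $\det P_0(b)=y_1(b)^m<0$. Hence $\det P(b)<0$. Since $\det P(t)>0$ for small $t>0$, there is a conjugate time in $(0,b)$.
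\QED

\section{Systems without conjugate points}\label{s-without}

The last proof used a time $b$ which is not conjugate for any system in a whole family. We now show that if a convex class of curvatures leaves no such time, then there are odd rank systems arbitrarily close to the class which have no conjugate points.

\begin{definition}
A \emph{curvature class} $\CC$ is a sequence of convex sets $\CC_d$ of real $d\times d$ matrices, $d\ge1$, which are closed under transposition and satisfy $1\in\CC_1$ and $\CC_d\oplus\CC_e\subset\CC_{d+e}$. A number $\ell>0$ is \emph{attainable} in $\CC$ if, for some $d$ and some piecewise constant $R\colon[0,\ell]\to\CC_d$, the equation $\ddot z+Rz=0$ has a nonzero $C^1$ solution vanishing at $0$ and $\ell$.
\end{definition}

If $\ell$ is attainable then so is $\ell+\pi$, as one sees by continuing with $R=I$.

\begin{theorem}\label{thm4}
Let $\CC$ be a curvature class and $\pi\le T\le\infty$. Assume that every finite $\ell\in[\pi,T]$ is attainable. Then for every $\delta>0$ and every sufficiently large odd $m$ there are smooth matrix functions $R\colon\R\to\CC_m$ and $E$, with a common period, such that $|E|\le\delta$, $\tr E=0$, and $K=R+E$ has no conjugate pair $(s,t)$ with $t-s\le T$.
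\end{theorem}

\paragraph{\bf Proof of Theorem \ref{thm3}.}
For $\e=0$ or $w=0$ take $K=I$.

(i) For $0<\e'\le\e_*$ let $\CC$ consist of the matrices $I+A$ with $A^\top=-A$ and $|A|\le\e'$. Let $0<\e''\le\e'$, let $b=T_\pm(\e'')$, and let $S$ be the model solution for $\e''$. Following \cite{Z}, put
\[
z(t)=\frac{S(t)}{S(b/2)}\ \text{ on }[0,b/2],\qquad z(t)=\overline{z(b-t)}\ \text{ on }[b/2,b].
\]
By \eqref{p0zero} the left derivative at $b/2$ is purely imaginary, so $z$ is of class $C^1$. It solves $\ddot z+(1\mp i\e'')z=0$ on the two halves and vanishes at $0$ and $b$. Thus $b$ is attainable. So are $\pi$ and $2\pi$, with $R=1$. By continuity, all of $[\pi,T_-(\e')]$ is attainable; here $T_-(\e')\ge\pi$ by Theorem \ref{thm1} applied to $K=I$. If $\e'=\e_*$, then \eqref{Tpm} shows that all of $[\pi,2\pi]$, and hence all of $[\pi,\infty)$, is attainable.

If $\e>\e_*$, take $\e'=\e_*$. Otherwise take $\e'<\e$ with $T_-(\e')>T$. Theorem \ref{thm4} gives a system with $|k-1|\le\delta$ and $k^\perp\le\e'+\delta$. It has no conjugate pairs in the first case, and none with $t-s\le T_-(\e')$ in the second. Rescale it so that curvatures are divided by $1-\delta$ and times are multiplied by $\sqrt{1-\delta}$. For small $\delta$ the result has the required properties.

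(ii) For $0<w'\le3/5$ let $\CC$ consist of the matrices $I+W$ with $W$ diagonal and trace-free and $|W|\le w'$. The constant matrices $\operatorname{diag}(1+a,1-a)$, $|a|\le w'$, show that
\[
[\pi,\pi/\sqrt{1-w'}\,]\quad\text{and}\quad[2\pi/\sqrt{1+w'},2\pi]
\]
consist of attainable numbers. For $w'=3/5$ these intervals cover $[\pi,2\pi]$. Take $w'=3/5$ if $w>3/5$, and otherwise take $w'<w$ with $\pi/\sqrt{1-w'}>T$. Then apply Theorem \ref{thm4} with $\delta=\min\{w-w',\eta/2\}$.
\QED\medskip

To prove Theorem \ref{thm4} we couple the scalar equation $\ddot y+y=0$ to an even number of auxiliary equations. Eliminating the auxiliary unknowns will add a large positive term to the index form of $y$, on every interval at once. We borrow two standard devices from the theory of non-normal operators (cf.\ \cite{TE}): the doubling of an operator by its adjoint, and the amplification of a small coupling along a long Jordan-type chain.

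Put $\tau=\delta/6$. For a compact interval $J$ let $\Lambda=-d^2/dt^2$, acting componentwise in $L^2(J)$ with domain $H^2\cap H^1_0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(J)$. For a bounded matrix function $R$ let $L=\Lambda-R$, so that $L^*=\Lambda-R^\top$. The operator
\begin{equation}\label{double}
\begin{pmatrix}\tau&L^*\\L&-\tau\end{pmatrix}
\end{equation}
is selfadjoint and its square is $(L^*L+\tau^2)\oplus(LL^*+\tau^2)$, so it is invertible. Thus the Dirichlet problem
\begin{equation}\label{stage}
\tau u+L^*v=4\tau f,\qquad Lu-\tau v=0
\end{equation}
has a unique solution for every $f\in L^2(J)$, and
\[
u=Gf,\qquad G=4\tau^2(L^*L+\tau^2)^{-1}.
\]
The operator $G$ is selfadjoint and $0\le G\le4$. Let $\Gamma=\max\{G-1,0\}$, in the sense of functional calculus. Then
\begin{equation}\label{Gamma}
G^N\ge N\Gamma\quad(N\ge1),\qquad\Gamma\ge\Pi,
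\end{equation}
where $\Pi$ is the spectral projection of $L^*L$ for $[0,\tau^2]$. The first inequality follows from Bernoulli's inequality. The second holds because $G\ge2$ on the range of $\Pi$.

A \emph{probe} is a pair of smooth functions $R\colon\R\to\CC_d$ and $\phi\colon\R\to\R^d$. On each $J$ it defines a nonnegative quadratic form of a real scalar function $y$,
\[
Q^J(y)=(\Gamma(y\phi),y\phi).
\]
Let $\YY_J=\{y\in H^1_0(J):\|\dot y\|\le\|y\|=1\}$. By Wirtinger's inequality this set is empty if $|J|<\pi$.

\begin{lemma}\label{lem-probes}
Under the assumptions of Theorem \ref{thm4} there are finitely many probes $(R_j,\phi_j)$ with a common period, and a constant $c_0>0$, such that
\[
\sum_jQ^J_j(y)\ge c_0
\]
for every compact interval $J$ with $|J|\le T$ and every $y\in\YY_J$.
\end{lemma}

\paragraph{\bf Proof of Theorem \ref{thm4}.}
Take the probes of Lemma \ref{lem-probes}, of sizes $d_j$. Multiplying all $\phi_j$ by a small constant and decreasing $c_0$, we may assume that $\sum_j|\phi_j|^2\le1$. Choose $N$ with $\tau Nc_0>1$. The unknowns of our system are a scalar $y$ and vectors $u_{j,n},v_{j,n}\in\R^{d_j}$, $1\le n\le N$. With the notation $u_{j,0}=y\phi_j$, the equations are
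\begin{equation}\label{system}
\begin{aligned}
\ddot y+y&=\tau\sum_j\la\phi_j,u_{j,N}\ra,\\
\ddot u_{j,n}+R_ju_{j,n}&=-\tau v_{j,n},\\
\ddot v_{j,n}+R_j^\top v_{j,n}&=\tau u_{j,n}-4\tau u_{j,n-1}.
\end{aligned}
\end{equation}
This is a periodic Jacobi equation of odd rank $m=1+2N\sum d_j$. The left-hand sides define a block diagonal matrix $R\in\CC_m$, and the right-hand sides define $-E$. The matrix $E$ has zero diagonal. It is the sum of three parts: the coupling in the first line, the terms $-\tau v_{j,n}$ and $\tau u_{j,n}$, and the terms $-4\tau u_{j,n-1}$. Their norms are at most $\tau$, $\tau$ and $4\tau$, so $|E|\le\delta$.

Suppose that a solution vanishes at both ends of an interval $J$ with $|J|\le T$. The last two lines of \eqref{system} are \eqref{stage} with $f=u_{j,n-1}$. Hence $u_{j,n}=G_j^n(y\phi_j)$, and the whole solution vanishes if $y$ vanishes on $J$. Otherwise normalize $\|y\|=1$. Multiplying the first equation by $y$ and integrating by parts gives
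\[
1=\|\dot y\|^2+\tau\sum_j(G_j^N(y\phi_j),y\phi_j).
\]
All terms on the right are nonnegative, so $y\in\YY_J$. By \eqref{Gamma} and Lemma \ref{lem-probes}, the right-hand side is at least $\tau Nc_0>1$. This contradiction shows that there is no such conjugate pair.

All larger odd ranks are obtained by adding copies of $\ddot z+(1-i\tau)z=0$. This equation has no conjugate pairs, since its model solution $S$ has no positive zeros.
\QED\medskip

\paragraph{\bf Proof of Lemma \ref{lem-probes}.}
We first treat all sufficiently long intervals by explicit probes, and then the remaining ones by compactness.

\smallskip
\emph{Long intervals.} Choose an integer $B\ge6/\tau$ and put $h=1/B$ and $\nu_a=1+ah$ for $a=1,\dots,2B$. Take the probes $(1,\cos\nu_at)$ and $(1,\sin\nu_at)$, which have period $2\pi B$. For all of them $L=\Lambda-1$. Since $\Gamma$ is real and selfadjoint, the sum of their forms is $\sum_aZ(\nu_a)$, where
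\[
Z(\nu)=(\Gamma(e^{i\nu t}y),e^{i\nu t}y)=(\Gamma(y\cos\nu t),y\cos\nu t)+(\Gamma(y\sin\nu t),y\sin\nu t).
\]
Translating $J$ and $y$ does not change $Z$, so we may assume that $J=[0,\ell]$.

The functions $Z$ are uniformly equicontinuous as $\ell$ and $y\in\YY_J$ vary. Indeed, let $U$ be multiplication by $e^{i\beta t}$. Then $U^{-1}\Lambda U=\Lambda-2i\beta\frac d{dt}+\beta^2$ and $\|\frac d{dt}(\Lambda+1)^{-1}\|\le1$. By the resolvent identity,
\[
\|U^{-1}(\Lambda+1)^{-1}U-(\Lambda+1)^{-1}\|\le2|\beta|+\beta^2.
\]
We have $\Gamma=\gamma((\Lambda+1)^{-1})$ for a continuous function $\gamma$ on $[0,1]$ which does not depend on $\ell$. Approximating $\gamma$ by polynomials shows that $\|U^{-1}\Gamma U-\Gamma\|\to0$ as $\beta\to0$, uniformly in $\ell$. This proves the equicontinuity.

Let $\xi_n=n\pi/\ell$, $e_n=\sqrt{2/\ell}\,\sin\xi_nt$ and $y_n=(y,e_n)$, for $n\ge1$. Assume that $2\pi/\ell\le h$. Let $r_a$ be the least integer with $\xi_{r_a}\ge\nu_a$, so that $\xi_{r_a}<\nu_a+\pi/\ell\le\nu_a+h/2$. For each $j$ with $0<\xi_j\le2$ let $a$ be the index with $(a-1)h<\xi_j\le ah$, and put
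\[
n=r_a-j,\qquad j'=2r_a-j.
\]
Then
\begin{equation}\label{freq}
1\le\xi_n<1+\tfrac32h,\qquad2+ah\le\xi_{j'}<2+(a+2)h.
\end{equation}
The first estimate gives $0\le\xi_n^2-1\le6h\le\tau$, so $e_n$ is in the range of $\Pi$. The product formula for sine and cosine gives
\[
(y\cos\xi_{r_a}t,e_n)=\tfrac12(y_{j'}-y_j).
\]
For fixed $a$, different $j$ give different $n$. Hence, by \eqref{Gamma},
\[
\sum_aZ(\xi_{r_a})\ge\frac14\sum_{\xi_j\le2}(y_j-y_{j'})^2.
\]
For $y\in\YY_J$ we have $\sum\xi_n^2y_n^2\le1=\sum y_n^2$, so $\sum_{\xi_n>2}y_n^2\le1/4$ and $\sum_{\xi_j\le2}y_j^2\ge3/4$. By the second estimate in \eqref{freq}, $\xi_{j'}>2$ and each value of $j'$ occurs at most twice. Thus $\sum_{\xi_j\le2}y_{j'}^2\le1/2$, and the triangle inequality gives
\[
\sum_aZ(\xi_{r_a})\ge\frac14\Big(\sqrt{3/4}-\sqrt{1/2}\Big)^2>\frac1{200}.
\]
Since $|\xi_{r_a}-\nu_a|<\pi/\ell$, equicontinuity yields $\ell_0\ge\pi$ such that $\sum_aZ(\nu_a)\ge1/200$ whenever $|J|\ge\ell_0$ and $y\in\YY_J$.

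\smallskip
\emph{Intervals of bounded length.} Fix a multiple $\rho>\ell_0$ of $2\pi B$. All further probes will have period $\rho$. It is therefore enough to consider $J=[s,s+\ell]$ with $0\le s\le\rho$ and $\pi\le\ell\le\min\{T,\ell_0\}$. Identify $L^2(J)$ unitarily with $L^2(0,1)$ by the affine change of variable. By Rellich's theorem, the triples $(s,\ell,y)$ with $y\in\YY_J$ form a compact subset $\Omega$ of $\R^2\times L^2(0,1)$.

After this identification, \eqref{double} is a bounded invertible operator from a fixed space $H^2\cap H^1_0$ to $L^2$. Since $H^2\subset L^\infty$, it depends continuously in norm on $\ell$ and on the function $R(s+\ell\,\cdot)\in L^2(0,1)$. The same is then true of its inverse, and so of $G$ and $\Gamma$. Consequently $Q^J(y)$ is continuous on $\Omega$ for each probe. It is also continuous under $L^2$-small changes of $R$.

Fix a point of $\Omega$. Since $\ell$ is attainable, there are a piecewise constant $R\colon J\to\CC_d$ and a nonzero $z\in\ker L$. Extend $R$ with period $\rho$, giving it the value $I$ between the translates of $J$. The zeros of $z$ are isolated, so $yz\not\equiv0$. Hence there is a smooth $\phi$, supported inside $J$ and then extended with period $\rho$, such that $(y\phi,z)\ne0$. As $z$ is in the range of $\Pi$, \eqref{Gamma} gives $Q^J(y)>0$. Convolving $R$ with a narrow nonnegative mollifier keeps this inequality. It also keeps the values of $R$ in $\CC_d$, by convexity.

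We have found, for each point of $\Omega$, a probe whose form is positive near that point. Finitely many such neighbourhoods cover $\Omega$, and the sum of the corresponding forms has a positive minimum on $\Omega$. These probes, together with those for long intervals, prove the lemma.
\QED

\section{Special cases}\label{s-examples}

\begin{example}{\bf Even rank.}
A direct sum of copies of the model equation $\ddot z+(1-i\e)z=0$, $\e>0$, has $k=1$, $\tr K=m$ and $k^\perp=|W|=\e$. It has no conjugate pairs, because $S$ has no positive zeros. In rank two this is the system of \cite[Example 5.4]{JK2}. So Theorems \ref{thm1} and \ref{thm2} fail in every even rank, for all positive $\e$ and $w$.
\end{example}

\begin{example}\label{ex3}{\bf An oscillator with a non-potential force.}
Consider the mechanical system
\[
\ddot x=-\lambda(t)x+a(t)\times x,\qquad x\in\R^3.
\]
Here $k=\lambda$ and $k^\perp\le|a|$. If $\lambda\ge1$ and $|a|\le\e_*$, Theorem \ref{thm1} gives a conjugate time at most $T_-(\e_*)$, however the axis $a(t)$ moves. Where $a\ne0$ the curvature has non-real eigenvalues and its only real eigenline is $\R a$. Thus, when the direction of $a$ varies, neither existence theorem of \cite{JK2} applies.

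Now take $\lambda=1$ and $a=4e$, where $e=(\cos2t,\sin2t,0)$. We claim that there are no conjugate pairs. Let $x_i$ and $u_i$ be the components of $x$ and $\dot x$ in the orthonormal frame $(e,\frac12\dot e,(0,0,1))$. Then $\dot x_1=u_1+2x_2$ and $\dot x_2=u_2-2x_1$. Put
\[
\Phi=\la\dot x,x+e\times x\ra-\tfrac65x_1x_2.
\]
Along a solution,
\begin{align*}
\dot\Phi&=|u|^2-|x|^2+4(x_2^2+x_3^2)+2(u_1x_3-u_3x_1)-\tfrac65(u_1x_2+u_2x_1+2x_2^2-2x_1^2)\\
&=(u_1+x_3-\tfrac35x_2)^2+(u_2-\tfrac35x_1)^2+(u_3-x_1)^2+\tfrac1{25}x_1^2+\tfrac6{25}(x_2+\tfrac52x_3)^2+\tfrac12x_3^2.
\end{align*}
So $\Phi$ increases strictly along every nonzero solution. Since $\Phi=0$ whenever $x=0$, such a solution has at most one zero.
\end{example}

\begin{remark}
Let $\e_m$ be the infimum of those $\e$ for which some Jacobi equation of rank $m$ on $\R$, with $k\ge1$ and $k^\perp\le\e$, has no conjugate pairs. We have shown that $\e_m=0$ for even $m$. For odd $m\ge3$, Theorem \ref{thm1} and Example \ref{ex3}, with rank two blocks added, give $\e_*\le\e_m\le4$. By Theorem \ref{thm3}, $\e_m\to\e_*$ as $m\to\infty$ through odd values. We do not determine $\e_m$ for any fixed odd $m\ge3$, nor the rate of convergence.
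\end{remark}

\end{document}
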